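# Running time versus signal strength in the localization of moment changes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiple changes in the moments of order at most $p$ of a $D$-dimensional, sub-Gaussian, strongly mixing time series. The existing procedure with optimal localization maximizes a tensor over the sphere, which is NP-hard for $p\ge3$, and it requires an eigengap. For every $\ell\in\{1,\dots,D\}$ we give a procedure that runs in time $n^{O(1)}D^{O(\ell)}$ and finds all changes once their spacing $\Delta$ and size $\kappa$ satisfy
$$\Delta\kappa^2\ \ge\ \ell\,(D/\ell)^{p/2}\operatorname{polylog}(n).$$
No structure is imposed on the jumps. Under one further dependence condition, at a single long lag, every level $\ell$ attains the minimax localization rate $\kappa^{-2}$. Up to logarithms, the curve matches the low-degree lower bound for every $\ell$ and the information-theoretic bound for $\ell=D$. As a consequence, every distributional change of fixed max-sliced Wasserstein size can be found in subexponential time from segments of nearly linear length in $D$.

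## 1 Introduction

A multivariate time series can change regime while its mean and covariance stay fixed. Higher moments reveal such changes, but in high dimension they are hard to estimate and hard to search. This paper asks how much data is needed for a given amount of computation.

We work in the model of Luo et al. (2026). Let $X_1,\dots,X_n\in\mathbb R^D$, with $n\ge\max(D,3)$, and fix an integer $p\ge2$. Put
$$Y_t=(1,X_t^\top)^\top,\qquad \mathcal M_t=\mathbb E\,Y_t^{\otimes p}.$$
The tensor $\mathcal M_t$ lists all joint moments of $X_t$ of order at most $p$. Suppose that $\mathcal M_t\ne\mathcal M_{t+1}$ exactly when $t\in\{\eta_1,\dots,\eta_K\}$, where $0=\eta_0<\eta_1<\dots<\eta_{K+1}=n$. The number $K\ge0$ may grow with $n$. The jumps, their sizes and their local spacings are
$$\Theta_k=\mathcal M_{\eta_k}-\mathcal M_{\eta_k+1},\qquad \kappa_k=\|\Theta_k\|_{\rm op},\qquad \Delta_k=\min(\eta_k-\eta_{k-1},\ \eta_{k+1}-\eta_k).$$

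**Assumption 1.** There are constants $\sigma\ge1$ and $b_0,b_1,\gamma>0$ such that:

- **(A) Tails.** $\|\langle w,X_t\rangle\|_{\psi_2}\le\sigma$ for all $t$ and all unit vectors $w$.
- **(B) Strong mixing.** $\alpha_X(j)\le b_0\exp(-b_1j^\gamma)$ for all $j\ge1$.

This is the assumption of Luo et al., except that they require $\gamma\ge1$. The laws of the $X_t$ are otherwise arbitrary and may vary within a segment.

### 1.1 Related literature

Wang, Yu and Rinaldo (2021) treat covariance changes. Luo et al. (2026) treat general $p$ and prove that $\sigma^{2p}/\kappa^2$ is the minimax localization rate. Ignoring logarithms, their estimator attains it when
$$\Delta\kappa^2\gg D^2\quad\text{and}\quad \Delta\kappa\gg D^{(p+1)/2+1/\gamma},\tag{1}$$
provided each $\Theta_k$ has a well-separated leading direction. Both stages of their method compute tensor operator norms, which is NP-hard in the worst case (Hillar and Lim, 2013).

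For i.i.d. data, Tang, Han and Zhang (2026) estimate moment and cumulant tensors at rate $\sqrt{D/n}$ using an exponentially large net. They also study polynomial-time tests and give low-degree evidence for a barrier at $n\approx D^{p/2}$.

The curve $\ell(D/\ell)^{p/2}$ is known from tensor PCA and random constraint satisfaction (Raghavendra, Rao and Schramm, 2017; Bhattiprolu, Guruswami and Lee, 2017; Wein, El Alaoui and Moore, 2019; Hastings, 2020). Sharper forms are due to Kothari and Xu (2025) and Schmidhuber and Hastings (2026), and semirandom forms to Guruswami, Kothari and Manohar (2022) and Hsieh, Kothari and Mohanty (2023). These results use independent tensor entries or independent clause signs. The preprint arXiv:2612.07768 has related bounds for polynomials built from independent uniform sign vectors. In our problem the noise is a sum of dependent rank-one tensors of unknown law, and the signal is an arbitrary symmetric tensor.

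We borrow several ideas:

- Barak and Moitra (2016) use a sum-of-squares norm for prediction.
- Our lifted matrices are variants of those of Hastings (2020).
- The Cauchy–Schwarz step for odd order appears in Hopkins, Shi and Steurer (2015).
- Our whitening is analogous to the reweighting of Hsieh, Kothari and Mohanty (2023).
- Population moments are controlled by a theorem of Diakonikolas, Hopkins, Pensia and Tiegel (2024).

### 1.2 Contributions

1. **The whole trade-off.** Under Assumption 1 alone, time $n^{O(1)}D^{O(\ell)}$ suffices to count and isolate the changes at signal strength $\ell(D/\ell)^{p/2}$, up to logarithms (Theorem 2).

2. **Optimal localization without an eigengap.** At every level, a learned polynomial score attains the rate $\sigma^{2p}/\kappa_k^2$ at the same signal strength (Theorem 3).

3. **Sum-of-squares concentration under strong mixing.** The main technical result, Theorem 1, bounds empirical moment tensors at every level, for even and odd $p$. Dependence costs only logarithms, although the matrices involved can have size exponential in $D$. In particular, the factor $D^{1/\gamma}$ in (1) disappears.

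4. **General distributional changes.** For changes of max-sliced Wasserstein size $\varepsilon$, the exponent of $D/\ell$ is of order $\varepsilon^{-2}$ in both the upper bound and the low-degree lower bound (Theorem 5).

The results have three limitations. Logarithmic factors are not optimized. Theorem 3 involves the $\beta$-mixing coefficient at lag $D\log n$, which Luo et al. do not need. For $\ell<D$, the lower bound concerns a restricted class of statistics, so it is evidence of optimality rather than a proof against all algorithms.

### 1.3 Notation

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors and tensors. The operator norm is $\|\mathcal A\|_{\rm op}=\sup|\langle\mathcal A,w_1\otimes\dots\otimes w_p\rangle|$, over unit vectors $w_i$. For symmetric $\mathcal A$, Banach's theorem allows $w_1=\dots=w_p$. For matrices, $\|\cdot\|$ is the spectral norm and $\preceq$ is the semidefinite order. Intervals $(a,b]$ consist of integers, and $\|Z\|_{\psi_2}=\sup_{j\ge1}j^{-1/2}\|Z\|_{L^j}$.

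The coefficient $\alpha_X(j)$ is the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over $t$, $A\in\sigma(X_s:s\le t)$ and $A'\in\sigma(X_s:s\ge t+j)$. The coefficient $\beta_X(j)$ is the largest total variation distance between the joint law of these two blocks and the product of their laws. Unless stated otherwise, constants $c,C$ depend only on $p,\gamma,b_0,b_1$.

## 2 Change-point localization

The procedure has two stages, detection and refinement. Both use a computable substitute for the operator norm.

### 2.1 A computable tensor seminorm

Let $d=D+2$ and $x_t=(Y_t^\top,0)^\top/(2\sigma)\in\mathbb R^d$. Then $\|\langle w,x_t\rangle\|_{\psi_2}\le1$ for unit $w$. Fix a level $\ell\in\{1,\dots,D\}$ and set
$$\Lambda=\lceil\log n\rceil,\qquad r=4p\min(\ell,\Lambda),\qquad B=C_*\Lambda,\qquad \Gamma_\ell=C_0\,\ell\,(D/\ell)^{p/2}(\log n)^{C_0}.$$
Here $C_*$ and then $C_0$ are chosen sufficiently large.

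A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $v\in\mathbb R^d$ of degree at most $10p\ell$ such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}P^2\ge0,\qquad \tilde{\mathbb E}[(|v|^2-1)P]=0$$
whenever the degrees permit. Evaluation at a unit vector is an example.

For $I\subseteq(0,n]$, let $\mathcal P(I)$ be the set of pseudo-expectations satisfying
$$\tilde{\mathbb E}\langle v,x_t\rangle^{2r}\le B^r\qquad(t\in I),\tag{2}$$
and define
$$\|\mathcal A\|_I=\max_{\tilde{\mathbb E}\in\mathcal P(I)}\big|\tilde{\mathbb E}\langle\mathcal A,v^{\otimes p}\rangle\big|.$$
This seminorm decreases as $I$ grows. The constraints (2) exclude directions aligned with a single observation, which would otherwise contribute $|x_t|^p\approx D^{p/2}$.

Computing $\|\mathcal A\|_I$ requires two bounded semidefinite programs of size $n+d^{O(\ell)}$. A relative interior point is explicit: mix evaluation at the last coordinate axis with a small multiple of the uniform measure on the sphere. Standard methods therefore return a feasible point, optimal to any inverse-polynomial accuracy, in $n^{O(1)}D^{O(\ell)}$ arithmetic operations.

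**Theorem 1.** Under Assumption 1, with probability at least $1-n^{-6}$, every interval $I\subseteq(0,n]$ satisfies
$$\Big\|\sum_{t\in I}\big(x_t^{\otimes p}-\mathbb E x_t^{\otimes p}\big)\Big\|_I\le\sqrt{\Gamma_\ell\,|I|}.\tag{3}$$

The proof, in Appendix E, represents $\langle v,x\rangle^p$ through matrices of size $d^{O(\ell)}$. Each matrix increment is a polynomial of degree at most $p$ in a single observation. Mixing is therefore needed only for $d^{O(p)}$ conditional moments, and a polylogarithmic lag suffices for every $\ell$. For odd $p$ we combine martingales running forward and backward in time with a self-bounding recursion.

### 2.2 Preliminary seeded detection

Consider the intervals $J(t,h)=(t-h,t+h]$, where $h\in\{2,4,8,\dots\}$ and $t\in[h,n-h]$ is a multiple of $h/2$. There are $O(n)$ of them. The design follows Kovács et al. (2023), and the selection rule follows Baranowski, Chen and Fryzlewicz (2019).

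**Algorithm 1.**

1. For each $(t,h)$, compute to accuracy $\sqrt{\Gamma_\ell h}$ the statistic
$$G(t,h)=\Big\|\sum_{s\in(t-h,t]}x_s^{\otimes p}-\sum_{s\in(t,t+h]}x_s^{\otimes p}\Big\|_{(0,n]}.$$
Flag $J(t,h)$ if the computed value exceeds $12\sqrt{\Gamma_\ell h}$.
2. Select a shortest flagged interval and discard all flagged intervals that meet it. Repeat until none remain.
3. Return the selected intervals and their midpoints $\tilde\eta_1<\dots<\tilde\eta_{\tilde K}$.

**Assumption 2.** For every $k$, $\ \Delta_k\kappa_k^2\ge3200\,(2\sigma)^{2p}\,\Gamma_\ell$.

**Theorem 2.** Under Assumptions 1 and 2, there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-n^{-5}$ on which
$$\tilde K=K\qquad\text{and}\qquad|\tilde\eta_k-\eta_k|\le\frac{800(2\sigma)^{2p}\Gamma_\ell}{\kappa_k^2}\le\frac{\Delta_k}{4}\quad\text{for all }k.$$

### 2.3 Local refinement

Let $J(t,h)$ be the $k$th selected interval. Define the training windows
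$$I_-=(t-3h,t-2h],\qquad I_+=(t+2h,t+3h],$$
and let $\hat{\mathcal M}_\pm$ be the averages of $x_s^{\otimes p}$ over $I_\pm$. If a window leaves $(0,n]$, set $\hat\eta_k=t$. This does not happen on $\mathcal E$.

Among the tensors $W=\pm\tilde{\mathbb E}v^{\otimes p}$ with $\tilde{\mathbb E}\in\mathcal P(I_-\cup I_+)$, let $\hat W$ maximize $\langle W,\hat{\mathcal M}_--\hat{\mathcal M}_+\rangle$ to accuracy $\sqrt{\Gamma_\ell/h}$. The refined estimate is
$$\hat\eta_k\in\operatorname*{arg\,max}_{j\in J(t,h)}\ \sum_{s\in(t-h,j]}\Big\langle\hat W,\ x_s^{\otimes p}-\tfrac12(\hat{\mathcal M}_-+\hat{\mathcal M}_+)\Big\rangle .$$
The tensor $\hat W$ is never rounded to a direction, which is why no eigengap is needed.

**Theorem 3.** Under Assumptions 1 and 2, for every $k$ and every $z>0$,
$$\mathbb P\Big(\mathcal E\cap\Big\{|\hat\eta_k-\eta_k|\ge z\,\frac{\sigma^{2p}}{\kappa_k^2}\Big\}\Big)\le\frac C{z^2}+C\,\beta_X(\lceil D\log n\rceil)\log n .$$
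In particular, $|\hat\eta_k-\eta_k|=O_{\mathbb P}(\sigma^{2p}/\kappa_k^2)$ whenever the last term tends to zero.

The last term tends to zero if $\beta_X(j)\le CD^C\exp(-cj^\gamma)$. This covers independent observations and the autoregressive designs simulated by Luo et al.

**Remark.** Up to logarithms, the results compare as follows.

| Procedure | Running time | Signal condition |
|---|---|---|
| Luo et al. (2026) | exact tensor norms | (1) and an eigengap |
| $\ell=1$ | polynomial | $\Delta\kappa^2\ge D^{p/2}$ |
| $\ell\approx D^\delta$ | $n^{O(1)}e^{O(D^\delta\log D)}$ | $\Delta\kappa^2\ge D^{\delta+(1-\delta)p/2}$ |
| $\ell=D$ | $n^{O(1)}e^{O(D\log D)}$ | $\Delta\kappa^2\ge D$ |

For jumps of constant size, even the polynomial-time level has a smaller exponent of $D$ than (1).

### 2.4 Lower bounds

The rate in Theorem 3 is minimax by Luo et al. (2026, Theorem 3). It remains to examine the signal condition.

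Let $Z\sim N(0,1)$, and let $\varphi:\mathbb R\to[-1,1]$ satisfy $\mathbb E\varphi(Z)Z^j=0$ for $0\le j<p$. For a unit vector $w$ and $\theta\in(0,1]$, let $F_w$ have density $1+\theta\varphi(\langle w,x\rangle)$ with respect to $N(0,I_D)$.

Take $n\ge2\Delta$ independent observations. Under $\mathbb Q$ they are all standard Gaussian. Under $\mathbb P_w$ the first $\Delta$ have law $F_w$ instead. Both laws satisfy Assumption 1 with $\sigma=2$. Under $\mathbb P_w$ the jump has size $\kappa=\theta|\mathbb E\varphi(Z)Z^p|$. By the Hahn–Banach theorem, $\varphi$ can be chosen so that $\kappa=c_p\theta$ with $c_p>0$.

A statistic has *order $\ell$* if it is a sum of functions in $L^2(\mathbb Q)$, each depending on at most $\ell$ observations. Every polynomial of degree $\ell$ has order $\ell$.

**Theorem 4.** Let $\bar{\mathbb P}$ be the average of $\mathbb P_w$ over uniform $w$, and put
$$\zeta=\frac{\Delta\theta^2}{\ell(D/\ell)^{p/2}}.$$
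If $\zeta\le c$, then every statistic $f$ of order $\ell$ satisfies
$$|\mathbb E_{\bar{\mathbb P}}f-\mathbb E_{\mathbb Q}f|\le C\sqrt{\zeta\operatorname{Var}_{\mathbb Q}f}.$$
For $\ell=D$, this holds for every $f\in L^2(\mathbb Q)$.

Thus no procedure can decide between $K=0$ and $K=1$ when $\Delta\kappa^2=o(D)$. For smaller $\ell$, order $\ell$ is the usual conjectural proxy for running time $D^{O(\ell)}$, up to logarithms in the exponent (Kunisky, Wein and Bandeira, 2019). The construction and calculation are standard (Diakonikolas, Kane and Stewart, 2017; Brennan et al., 2021; Tang, Han and Zhang, 2026). We include them to display the dependence on $\ell$.

## 3 General distributional changes

One motivation for moment methods is that sub-Gaussian laws are determined by their moments. We now make this quantitative. Define the max-sliced Wasserstein distance
$$\overline W(F,F')=\sup\big|\mathbb E_Ff(\langle w,X\rangle)-\mathbb E_{F'}f(\langle w,X\rangle)\big|,$$
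where the supremum is over unit $w$ and 1-Lipschitz $f:\mathbb R\to\mathbb R$.

**Theorem 5.** Fix $0<\varepsilon\le0.01$.

**(a)** Suppose Assumption 1 holds, $X_t\sim F_k$ for $t\in(\eta_k,\eta_{k+1}]$, and $\overline W(F_{k-1},F_k)\ge\varepsilon$ for all $k$. Take $p=\lceil C_1\sigma^2/\varepsilon^2\rceil$, with $C_1$ a large universal constant. Then $\kappa_k\ge c(\varepsilon,\sigma)>0$. Consequently, Theorems 2 and 3 apply as soon as
$$\min_k\Delta_k\ge C'\,\ell\,(D/\ell)^{p/2}(\log n)^{C'},$$
where $C'$ depends only on $\varepsilon,\sigma,\gamma,b_0,b_1$.

**(b)** In Theorem 4 with $p=\lfloor1/(2560\varepsilon^2)\rfloor$ and $\theta=1$, one can choose $\varphi$ so that $\overline W(F_w,N(0,I_D))\ge\varepsilon$.

For any fixed $\varepsilon,\delta>0$, taking $\ell\approx D^{1-\delta'}$ with $\delta'>0$ small shows that segments of length $D^{1+\delta}\operatorname{polylog}(n)$ suffice in subexponential time. Statistics of bounded order, in contrast, need segments of length $D^{c/\varepsilon^2}$.

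## References

- Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *JRSS B* 81.
- Bhattiprolu, V., Guruswami, V. and Lee, E. (2017). Sum-of-squares certificates for maxima of random tensors on the sphere. *RANDOM*.
- Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.
- Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14.
- Diakonikolas, I., Hopkins, S., Pensia, A. and Tiegel, S. (2024). SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.
- Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
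- Guruswami, V., Kothari, P. and Manohar, P. (2022). Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. *STOC*.
- Hastings, M. (2020). Classical and quantum algorithms for tensor principal component analysis. *Quantum* 4.
- Hillar, C. and Lim, L.-H. (2013). Most tensor problems are NP-hard. *J. ACM* 60.
- Hopkins, S., Shi, J. and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. *COLT*.
- Hsieh, J.-T., Kothari, P. and Mohanty, S. (2023). A simple and sharper proof of the hypergraph Moore bound. *SODA*.
- Kothari, P. and Xu, J. (2025). Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061.
- Kovács, S., Bühlmann, P., Li, H. and Munk, A. (2023). Seeded binary segmentation. *Biometrika* 110.
- Kunisky, D., Wein, A. and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
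- Luo, X., Xu, C., Xu, H., Madrid Padilla, C. M. and Wang, D. (2026). Optimal detection of general moment changes. arXiv:2609.36594.
- Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete* 35.
- Raghavendra, P., Rao, S. and Schramm, T. (2017). Strongly refuting random CSPs below the spectral threshold. *STOC*.
- Schmidhuber, A. and Hastings, M. (2026). The Kikuchi hierarchy is sharp for $k$XOR. arXiv:2607.29672.
- Tang, R., Han, Y. and Zhang, A. (2026). Statistical and computational limits for cumulant tensor inference. arXiv:2603.26029.
- *Tensor decomposition beyond the spectral threshold* (2026). arXiv:2612.07768.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal covariance change point localization in high dimensions. *Bernoulli* 27.
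- Wein, A., El Alaoui, A. and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. arXiv:1904.03858.

## Appendix A. Proofs for Section 2.2

**Proof of Theorem 2.** Let $\bar\Theta_k$ be the jump of $\mathbb Ex_t^{\otimes p}$ at $\eta_k$, and put $\bar\kappa_k=\kappa_k/(2\sigma)^p$. Fix a unit vector $v_k$ with $|\langle\bar\Theta_k,v_k^{\otimes p}\rangle|=\bar\kappa_k$.

Let $\mathcal E$ be the event that (3) holds for all intervals and that $\langle v_k,x_t\rangle^2\le B$ for all $k$ and $t$. Theorem 1 and a sub-Gaussian union bound give $\mathbb P(\mathcal E)\ge1-n^{-5}$. We work on $\mathcal E$. Evaluation at $v_k$ then belongs to $\mathcal P((0,n])$, so $\|\bar\Theta_k\|_{(0,n]}\ge\bar\kappa_k$.

**Step 1: flagged intervals.** Say that $J(t,h)$ *covers* $\eta_k$ if $|t-\eta_k|<h$. By (3), the computed value of $G(t,h)$ is within $3\sqrt{\Gamma_\ell h}$ of the seminorm of the expected contrast. The expected contrast is zero if no change is covered. It equals $(h-|t-\eta_k|)\bar\Theta_k$ if only $\eta_k$ is covered. Hence every flagged interval covers a change.

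Let $h_k$ be the least power of two exceeding $400\Gamma_\ell/\bar\kappa_k^2$. Since $\bar\kappa_k\le C$ and $C_0$ is large,
$$2\le h_k\le800\Gamma_\ell/\bar\kappa_k^2\le\Delta_k/4.$$
Some $J_k^*=J(t,h_k)$ has $|t-\eta_k|\le h_k/4$. Its computed statistic is at least
$$\tfrac34h_k\bar\kappa_k-3\sqrt{\Gamma_\ell h_k}>12\sqrt{\Gamma_\ell h_k},$$
so it is flagged.

**Step 2: selection.** Let $J_k$ be the first selected interval that meets $J_k^*$. Its half-length is at most $h_k$, so its points lie at distance less than $4h_k\le\Delta_k$ from $\eta_k$. Since it is flagged, it covers $\eta_k$ and no other change.

Selected intervals are disjoint, so no two cover the same change, and each covers at least one. They are therefore exactly $J_1,\dots,J_K$, and $|\tilde\eta_k-\eta_k|<h_k$. ∎

## Appendix B. Proofs for Section 2.3

**Proof of Theorem 3.** Write $\xi_s=x_s^{\otimes p}-\mathbb Ex_s^{\otimes p}$.

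**Step 1: drift of the score.** On $\mathcal E$, let $J_k=J(t,h)$ and $\epsilon_h=\sqrt{\Gamma_\ell/h}$. Since $4h\le\Delta_k$, the windows $I_\pm$ lie in the two segments adjacent to $\eta_k$. Because $J_k$ was flagged,
$$\|\bar\Theta_k\|_{I_-\cup I_+}\ge\|\bar\Theta_k\|_{(0,n]}\ge9\epsilon_h.$$
The left side is at most $C$, by Cauchy–Schwarz and (5) below. Hence $h\ge c\Gamma_\ell\ge D\log n$.

By (3), each of $\hat{\mathcal M}_\pm$ is within $\epsilon_h$ of its mean in $\|\cdot\|_{I_-\cup I_+}$. Allowing for the optimization error,
$$\langle\hat W,\bar\Theta_k\rangle\ge(9-2-1-2)\epsilon_h=4\epsilon_h.$$
For $s\in J_k$, the quantity $\langle\hat W,\mathbb Ex_s^{\otimes p}-\frac12(\hat{\mathcal M}_-+\hat{\mathcal M}_+)\rangle$ is therefore at least $\epsilon_h$ when $s\le\eta_k$, and at most $-\epsilon_h$ when $s>\eta_k$.

Put $j_0=z\sigma^{2p}/\kappa_k^2$ and suppose $|\hat\eta_k-\eta_k|\ge j_0$. Comparing the criterion at $\hat\eta_k$ and $\eta_k$ shows that the following event occurs:
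$$\mathcal B(t,h):\qquad\Big|\sum_{s\in U}\langle\hat W,\xi_s\rangle\Big|\ge j\epsilon_h\tag{4}$$
for some $j\ge j_0$ and some $U\in\{(\eta_k-j,\eta_k],\ (\eta_k,\eta_k+j]\}$ contained in $J(t,h)$.

**Step 2: a fixed interval.** Fix a deterministic pair $(t,h)$ covering $\eta_k$, with $D\log n\le h\le h_k$. Define $\hat W$ and $\mathcal B(t,h)$ from this pair. The joint law of the data on $I_-$, $J(t,h)$ and $I_+$ is within $2\beta_X(h)$ of the product of the three laws. Work under that product and condition on $\hat W$.

The variables $V_s=\langle\hat W,\xi_s\rangle$ are then centered and strongly mixing. They satisfy $\|V_s\|_{L^8}\le C$, because $(\tilde{\mathbb E}\langle v,x\rangle^p)^8\le\tilde{\mathbb E}\langle v,x\rangle^{8p}$ and (5) applies.

We bound fourth moments as Luo et al. do. For $s_1\le\dots\le s_4$, Davydov's covariance inequality gives
$$|\mathbb EV_{s_1}V_{s_2}V_{s_3}V_{s_4}|\le C\alpha_X\big(\max(s_2-s_1,s_4-s_3)\big)^{1/2},$$
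with $\alpha_X(0)=1$. Hence every sum of $j$ consecutive $V_s$ has fourth moment at most $Cj^2$. By Móricz (1976), such a bound for all blocks implies the same bound, with a larger constant, for the maximum of the first $j$ partial sums.

Apply Markov's inequality on each range $2^ij_0\le j<2^{i+1}j_0$ and sum over $i\ge0$. Returning to the true law,
$$\mathbb P(\mathcal B(t,h))\le C\Big(\frac h{\Gamma_\ell j_0}\Big)^2+2\beta_X(h).$$

**Step 3: summation.** At most four values of $t$ cover $\eta_k$ at each scale. The first terms form a geometric series in $h\le h_k$, with sum at most $C\{h_k/(\Gamma_\ell j_0)\}^2\le Cz^{-2}$. The second terms sum to at most $C\beta_X(\lceil D\log n\rceil)\log n$. ∎

## Appendix C. Proof for Section 2.4

**Proof of Theorem 4.** The likelihood ratio is
$$\frac{d\bar{\mathbb P}}{d\mathbb Q}=\sum_{S\subseteq(0,\Delta]}\theta^{|S|}\,\mathbb E_w\prod_{t\in S}\varphi(\langle w,X_t\rangle).$$
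The summands are orthogonal in $L^2(\mathbb Q)$. Those with $|S|>\ell$ are orthogonal to every statistic of order $\ell$.

The Hermite expansion of $\varphi$ starts at degree $p$, so
$$|\mathbb E_{\mathbb Q}\varphi(\langle w,X\rangle)\varphi(\langle w',X\rangle)|\le|\langle w,w'\rangle|^p.$$
For independent uniform $w,w'$ and $i\ge2$, we have $\mathbb E|\langle w,w'\rangle|^i\le\min\{1,(i/D)^{i/2}\}$. The summands with $|S|=j$ therefore have total squared norm at most
$$\Big(\frac{e\Delta\theta^2}{j}\Big)^j\min\Big\{1,\Big(\frac{pj}D\Big)^{pj/2}\Big\}.$$
For $1\le j\le\ell$ this is at most $(ep^{p/2}\zeta)^j$. If $\ell=D$, the same bound holds for $j>D$, using the first term in the minimum. Sum over $j\ge1$ and apply Cauchy–Schwarz to $f-\mathbb E_{\mathbb Q}f$. ∎

## Appendix D. Proofs for Section 3

**Proof of Theorem 5(a).** We use classical band-limited approximation. Fix a Schwartz function $\chi$ with integral one and Fourier transform supported in $[-1,1]$. For a 1-Lipschitz $f$, put $f_T=f*(T\chi(T\cdot))$. Then $\|f-f_T\|_\infty\le C/T$, and Bernstein's inequality gives $\|f_T^{(j+1)}\|_\infty\le CT^j$ for $j\ge0$. Here $C$ is universal.

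Take $T=\sqrt{p+1}/(e\sigma)$ and expand $f_T$ at zero to degree $p$. Under either adjacent law, the expected absolute remainder at $\langle w,X\rangle$ is at most
$$\frac{CT^p(\sigma\sqrt{p+1})^{p+1}}{(p+1)!}\le\frac CT.$$
For $j\le p$, the change in $\mathbb E\langle w,X\rangle^j$ equals $\langle\Theta_k,(0,w)^{\otimes j}\otimes(1,0)^{\otimes(p-j)}\rangle$, which is at most $\kappa_k$ in absolute value. Hence
$$\varepsilon\le\frac{C\sigma}{\sqrt p}+\frac{Ce^T}{T}\,\kappa_k .$$
The choice of $p$ makes the first term at most $\varepsilon/2$. ∎

**Proof of Theorem 5(b).** Let $T^2=40p$ and $f(z)=\sin(Tz)$. Norms are taken under $N(0,1)$. The projection of $f$ onto polynomials of degree below $p$ has squared $L^2$ norm at most
$$e^{-T^2}\sum_{j<p}\frac{T^{2j}}{j!}\le2^pe^{-20p}.$$

Suppose such a polynomial $P$ had $\|f-P\|_1\le1/8$. Gaussian hypercontractivity would give $\|P\|_2\le3^p\|P\|_1\le2\cdot3^p$. Then
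$$\|f-P\|_1\ge\mathbb Ef^2-\mathbb EfP\ge\tfrac13-2\cdot3^p\,2^{p/2}e^{-10p}>\tfrac18,$$
a contradiction.

By $L^1$–$L^\infty$ duality, some $\varphi$ with $|\varphi|\le1$ is orthogonal to these polynomials and has $\mathbb E\varphi f\ge1/8$. Since $f/T$ is 1-Lipschitz, $\overline W(F_w,N(0,I_D))\ge1/(8T)\ge\varepsilon$. ∎

## Appendix E. Auxiliary results and proof of Theorem 1

Throughout, $R=d/\ell\ge1$, $u=\langle v,x\rangle$ and $u'=\langle v,x'\rangle$.

### E.1 Pseudo-expectations and lifted matrices

We use the following elementary facts.

- A polynomial vanishing on the sphere is a multiple of $|v|^2-1$. So $\tilde{\mathbb E}P$ depends only on the values of $P$ on the sphere.
- $\tilde{\mathbb E}$ satisfies the Cauchy–Schwarz inequality.
- If $A\preceq A'$ and $y(v)$ is a vector of polynomials, then $\tilde{\mathbb E}\langle y,Ay\rangle\le\tilde{\mathbb E}\langle y,A'y\rangle$.
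- A nonnegative univariate polynomial is a sum of squares. So a polynomial inequality in $u$ that holds on $\mathbb R$ may be used under $\tilde{\mathbb E}$, also after multiplication by a sum of squares.

All polynomials in $v$ below have degree at most $9p\ell$.

**Lemma E.1** (Diakonikolas, Hopkins, Pensia and Tiegel, 2024, Theorem 1.6). There is a universal $C$ with the following property. If $\|\langle w,x\rangle\|_{\psi_2}\le1$ for all unit $w$, then $(Cj)^j|v|^{2j}-\mathbb E\langle v,x\rangle^{2j}$ is a sum of squares for every integer $j\ge1$.

The cited statement concerns centered moments. Apply it to $x$ multiplied by an independent random sign. It follows that every pseudo-expectation satisfies
$$\mathbb E_x\tilde{\mathbb E}\langle v,x\rangle^{2j}\le(Cj)^j\qquad(j\le5p\ell).\tag{5}$$

**Lemma E.2.** Let $1\le a\le p$ and $\rho\ge1$. There exist

- a vector $\psi(v)$ of polynomials of degree at most $\ell\lceil a/2\rceil$, of dimension at most $(d+1)^{p\ell}$, and
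- a symmetric matrix polynomial $A(x)$ of degree $a$, whose coefficients have norm at most $C$,

such that $|\psi|=1$ and $\langle\psi,A(x)\psi\rangle=u^a$ on the unit sphere. For fixed $x$ with $|x|^2\le\rho d$, the function $|A(x)\psi|^2$ agrees on the sphere with a polynomial $Q_x(u)$ satisfying
$$0\le Q_x(u)\le(\rho R)^{\lceil a/2\rceil}(1+u^2)^a\qquad(u\in\mathbb R).\tag{6}$$
If $a=2q$, then on the sphere
$$\langle A(x)\psi,A(x')\psi\rangle=(uu')^q\Big\{\Big(1-\frac1\ell\Big)uu'+\frac{\langle x,x'\rangle}\ell\Big\}^q.\tag{7}$$

*Proof.* For a matrix $H$, let $H^{[\ell]}$ be the average of the $\ell$ operators that act as $H$ on one factor of an $\ell$-fold tensor product. For a unit vector $y$ and symmetric $H,H'$,
$$\langle H^{[\ell]}y^{\otimes\ell},H'^{[\ell]}y^{\otimes\ell}\rangle=\Big(1-\frac1\ell\Big)\langle y,Hy\rangle\langle y,H'y\rangle+\frac1\ell\langle Hy,H'y\rangle .$$

For $a=2$, take $\psi=v^{\otimes\ell}$ and $A=(xx^\top)^{[\ell]}$. This gives (7) with $q=1$, and $Q_x(u)\le u^2(u^2+\rho R)$.

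For $a=1$, adjoin a new unit vector $e_0$ orthogonal to $\mathbb R^d$. Take $\psi=\{(e_0+v)/\sqrt2\}^{\otimes\ell}$ and $A=(e_0x^\top+xe_0^\top)^{[\ell]}$. Then
$$Q_x(u)=\Big(1-\frac1\ell\Big)u^2+\frac{u^2+|x|^2}{2\ell}\le u^2+\rho R.$$

For general $a$, take the tensor product of $\lfloor a/2\rfloor$ copies of the first construction and, if $a$ is odd, one copy of the second. ∎

### E.2 A matrix inequality under strong mixing

In Sections E.2 and E.3, $n$ is large and $x_1,\dots,x_m$, with $m\le n$, denotes any sequence in $\mathbb R^d$ such that
$$\sup_{|w|=1}\|\langle w,x_i\rangle\|_{\psi_2}\le1,\qquad|x_i|^2\le\rho d,\qquad\alpha_x(1)\le e^{-(\log n)^3},\tag{8}$$
where $\rho=C\log n$. Section E.4 reduces Theorem 1 to this case. Let $P_i$ be the law of $x_i$, and put
$$\mu_i=\delta_{x_i}-P_i,\qquad\bar\mu_i=\delta_{x_i}+P_i.$$

The symbol $\lesssim$ hides a deterministic factor $C(\log n)^C$, also in semidefinite inequalities. A bound holds *with overwhelming probability* (w.o.p.) if, for each fixed $c'$, its constants can be chosen so that it fails with probability at most $n^{-c'}$ for large $n$. We only intersect polynomially many such events.

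**Lemma E.3.** Let $Z_i(x)$ be symmetric $N\times N$ matrix polynomials of degree at most $p$, with coefficients of norm at most $n^C$. Suppose that, for every $i$, the coefficients of $Z_i$ are functions of $(x_j)_{j<i}$. For deterministic $0<\lambda\le n^C$, w.o.p.,
$$\pm\sum_i\int Z_i\,d\mu_i\ \preceq\ \frac\lambda2\sum_i\int Z_i^2\,d\bar\mu_i+\Big(\frac{\log N+C\log n}\lambda+1\Big)\mathrm{Id}.$$
The same holds if, for every $i$, the coefficients are functions of $(x_j)_{j>i}$.

*Proof.* The first part is a matrix version of an argument of Delyon (2009). Let $H_i=\pm\lambda Z_i(x_i)$, and let $\mathbb E_{i-1}$ denote expectation given $(x_j)_{j<i}$. For all real $z$, we have $e^{z-z^2/2}\le1+z+z^2/2$. Together with $\log A\preceq A-\mathrm{Id}$, this gives
$$\log\mathbb E_{i-1}e^{H_i-H_i^2/2}\preceq\mathbb E_{i-1}(H_i+H_i^2/2).$$

Lieb's theorem implies $\mathbb E\operatorname{tr}e^{S+U}\le\operatorname{tr}e^{S+\log\mathbb Ee^U}$ for fixed symmetric $S$ and random symmetric $U$ (Tropp, 2012, Corollary 3.3). Applying this conditionally at each step yields
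$$\mathbb E\operatorname{tr}\exp\sum_i\Big\{H_i-\mathbb E_{i-1}H_i-\tfrac12\big(H_i^2+\mathbb E_{i-1}H_i^2\big)\Big\}\le N.$$
Markov's inequality now proves the claim with conditional laws in place of the $P_i$, and without the term $+1$.

It remains to replace the conditional laws. Ibragimov's covariance inequality gives, for bounded $\phi$,
$$\mathbb E\big|\mathbb E_{i-1}\phi(x_i)-\mathbb E\phi(x_i)\big|\le4\|\phi\|_\infty\,\alpha_x(1).$$
By (8), w.o.p. these differences are at most $e^{-(\log n)^3/2}$ for all $i$ and all monomials $\phi$ of degree at most $2p$. There are $n^{O(1)}$ such monomials, and the coefficients of $Z_i$ and $Z_i^2$ are functions of the past. The replacement therefore changes the inequality by a matrix of norm at most $n^{O(1)}e^{-(\log n)^3/2}\le1$, whatever the value of $N$.

Strong mixing is symmetric in time, which gives the reversed statement. ∎

**Lemma E.4.** The following hold.

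**(a)** W.o.p., $\sum_{i\in J}\int xx^\top d\bar\mu_i\lesssim(|J|+d)\,\mathrm{Id}$ for every interval $J$.

**(b)** If $x$ is deterministic with $|x|^2\le\rho d$, or if $x=x_i$ with $i\ne j$, then w.o.p. $|\langle x,x_j\rangle|\lesssim\sqrt d$.

*Proof.* (a) Apply Lemma E.3 with $Z_i(x)=xx^\top$ for $i\in J$, $N=d$ and $\lambda=1/(\rho d)$. Use $\lambda Z_i^2\preceq Z_i$ and $\mathbb Ex_ix_i^\top\preceq2\,\mathrm{Id}$, and rearrange.

(b) For deterministic $x$, we have $\mathbb E\langle x,x_j\rangle^{2\Lambda}\le(2\Lambda\rho d)^\Lambda$. For $x=x_i$, expand the power into $d^{2\Lambda}$ products of monomials. Its expectation differs from its value under independence by at most $4\alpha_x(1)(\rho d^2)^{2\Lambda}\le1$. Markov's inequality finishes the proof. ∎

### E.3 The bound for the reduced sequence

Let $\mathcal P$ be the set of pseudo-expectations satisfying (2) at $x_1,\dots,x_m$. By (2), (5) and the choice of $C_*$, every $\tilde{\mathbb E}\in\mathcal P$ satisfies
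$$\int\tilde{\mathbb E}(u^2/B)^r\,d\bar\mu_i\le2.\tag{9}$$
For $j\le r$ and $\vartheta\ge1$, considering separately $u^2\le\vartheta B$ and $u^2>\vartheta B$ gives
$$(1+u^2)^j\le(2\vartheta B)^j\{1+\vartheta^{-r}(u^2/B)^r\}.\tag{10}$$
Combining (6), (9) and (10), the objects of Lemma E.2 satisfy
$$\int\tilde{\mathbb E}|A(x)\psi|^2d\bar\mu_i\lesssim R^{\lceil a/2\rceil},\qquad\int\tilde{\mathbb E}|A(x)\psi|^4d\bar\mu_i\lesssim R^{2\lceil a/2\rceil}.\tag{11}$$

**Proposition E.5.** W.o.p., all $\tilde{\mathbb E}\in\mathcal P$ satisfy
$$\Big|\sum_{i=1}^m\int\tilde{\mathbb E}u^p\,d\mu_i\Big|\lesssim\sqrt{m\ell R^{p/2}}.$$

*Proof.* The random events used below do not involve $\tilde{\mathbb E}$, so all conclusions are uniform over $\mathcal P$. In each use of Lemma E.3 we have $\log N\lesssim\ell$.

**Step 1: even $p$.** Take $A,\psi$ from Lemma E.2 with $a=p$. Apply Lemma E.3 with $Z_i=A$, and evaluate $\tilde{\mathbb E}\langle\psi,\cdot\,\psi\rangle$. By (11), the quantity to be bounded is $\lesssim\lambda mR^{p/2}+\ell/\lambda+1$. Choose $\lambda^2=\ell/(mR^{p/2})$.

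From now on let $p=2q+1$. For an interval $J$ and $0\le b\le q$, define the tensor-valued polynomial
$$S_b(J)=\sum_{j\in J}\int u^{2q-b}\,x^{\otimes(b+1)}\,d\mu_j(x).$$
The quantity to be bounded is $|\tilde{\mathbb E}\langle v,S_0((0,m])\rangle|$. By Cauchy–Schwarz, it suffices to prove
$$\tilde{\mathbb E}|S_0((0,m])|^2\lesssim m\ell R^{p/2}.\tag{12}$$

**Step 2: a first bound on cross terms.** Let $J$ precede $J'$, both of length at most $s$. Put
$$a=2q-b,\qquad V=R^{\lceil a/2\rceil},\qquad\omega=d^{(b+1)/2}.$$
We claim that w.o.p.
$$\tilde{\mathbb E}\langle S_b(J),S_b(J')\rangle\lesssim\omega sV\ell.\tag{13}$$
With $A,\psi$ from Lemma E.2 for this $a$, define
$$T(x)=\sum_{j\in J}\int\langle x,x'\rangle^{b+1}A(x')\,d\mu_j(x'),\qquad M=\mathrm{Id}+\frac1{sV}\sum_{j\in J}\int A^2\,d\bar\mu_j,$$
and $\tilde T(x)=M^{-1/2}T(x)M^{-1/2}$. The coefficients of $\tilde T$ depend only on the observations in $J$.

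*Backward in time.* Let $x$ be deterministic with $|x|^2\le\rho d$, or let $x=x_i$ with $i\in J'$. By Lemma E.4(b), w.o.p.
$$\sum_{j\in J}\int\langle x,x'\rangle^{2b+2}A(x')^2\,d\bar\mu_j(x')\lesssim\omega^2sVM.$$
Here the exceptional values of $x'$ under $P_j$ contribute at most $\mathrm{Id}$, since the integrand has norm $n^{O(1)}$. Apply the reversed form of Lemma E.3 to the polynomials $x'\mapsto\langle x,x'\rangle^{b+1}A(x')$, with $\lambda^2=\ell/(\omega^2sV)$. This gives $\pm T(x)\lesssim\omega\sqrt{sV\ell}\,M$, that is,
$$\|\tilde T(x)\|\lesssim\omega\sqrt{sV\ell}.\tag{14}$$
By Fubini's theorem and Markov's inequality, w.o.p. the following holds for every $i\in J'$. The bound (14) is valid at $x_i$, and also outside a set whose $P_i$-measure is at most any prescribed negative power of $n$.

*Forward in time.* For $i\in J'$ put $Z_i(x)=A(x)\otimes\tilde T(x)$. This has degree $p$, and its coefficients depend only on the past. By (14),
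$$\sum_{i\in J'}\int Z_i^2\,d\bar\mu_i\lesssim\omega^2sV\ell\Big(\sum_{i\in J'}\int A^2\,d\bar\mu_i\Big)\otimes\mathrm{Id}+\mathrm{Id}.$$
Let $y=\psi\otimes M^{1/2}\psi$. On the sphere,
$$\Big\langle y,\sum_{i\in J'}\int Z_i\,d\mu_i\;y\Big\rangle=\langle S_b(J),S_b(J')\rangle .$$
By (11) and $2PP'\le P^2+P'^2$,
$$\tilde{\mathbb E}|y|^2\lesssim1,\qquad\tilde{\mathbb E}\Big[\langle\psi,M\psi\rangle\sum_{i\in J'}\int|A\psi|^2d\bar\mu_i\Big]\lesssim sV.$$
Lemma E.3 now shows that the left side of (13) is $\lesssim\lambda\omega^2s^2V^2\ell+\ell/\lambda+1$. Taking $\lambda=1/(\omega sV)$ proves (13).

**Step 3: summing over a binary tree.** Split $(0,m]$ repeatedly into nearly equal halves. The resulting tree has depth at most $3\Lambda$. At each split,
$$|S_b(J\cup J')|^2=|S_b(J)|^2+|S_b(J')|^2+2\langle S_b(J),S_b(J')\rangle.\tag{15}$$
At a leaf, Cauchy–Schwarz with (9) and (10) gives $\tilde{\mathbb E}|S_b(\{j\})|^2\lesssim d^{b+1}$. Summing (13) over the tree, every node $J$ satisfies
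$$\tilde{\mathbb E}|S_b(J)|^2\lesssim|J|\big\{d^{b+1}+d^{(b+1)/2}\,\ell\,R^{\lceil q-b/2\rceil}\big\}.$$

Substitute $d=\ell R$. For $1\le b\le q$ this gives
$$\ell^{-b}\,\tilde{\mathbb E}|S_b(J)|^2\lesssim|J|\big\{\ell R^{b+1}+\ell^{(3-b)/2}R^{q+1}\big\}\lesssim|J|\,\ell R^{q+1}.\tag{16}$$
For $b=0$ it gives $\tilde{\mathbb E}|S_0(J)|^2\lesssim|J|\ell^{3/2}R^{p/2}$. This proves (12) when $\ell<\Lambda$. It remains to remove the factor $\sqrt\ell$ when $\ell\ge\Lambda$, in which case $r=4p\Lambda$.

**Step 4: a self-bounding estimate.** Let $J\cup J'$ be a node of length $s>d$, with $J$ its earlier half. Take $A,\psi,T$ as in Step 2 with $b=0$, and do not whiten. Apply Lemma E.3 to $Z_i(x)=A(x)\otimes T(x)$ for $i\in J'$, and evaluate at $\psi\otimes\psi$:
$$\tilde{\mathbb E}\langle S_0(J),S_0(J')\rangle\lesssim\lambda\mathcal V+\frac\ell\lambda+1,\qquad\mathcal V=\sum_{i\in J'}\int\tilde{\mathbb E}\big[|A(x)\psi|^2\,|T(x)\psi|^2\big]d\bar\mu_i(x).\tag{17}$$

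Bound $|A(x)\psi|^2$ by (6) and (10). We have $\|T(x)\|\le n^C$ and $r\ge\log n$. By (9), a sufficiently large constant $\vartheta$ therefore ensures
$$\vartheta^{-r}\sum_{i\in J'}\int\tilde{\mathbb E}\big[(u^2/B)^r|T(x)\psi|^2\big]d\bar\mu_i\le1.$$
Next, $T(x)\psi=(x^\top\otimes\mathrm{Id})\,\Xi$, where
$$\Xi=\sum_{j\in J}\int x'\otimes A(x')\psi\;d\mu_j(x').$$
Lemma E.4(a) and $s>d$ then give $\mathcal V\lesssim R^q(s\,\tilde{\mathbb E}|\Xi|^2+1)$.

By (7) and the binomial theorem, on the sphere,
$$|\Xi|^2=\sum_{b=0}^q\binom qb\Big(1-\frac1\ell\Big)^{q-b}\ell^{-b}\,|S_b(J)|^2.$$
The terms with $b\ge1$ are controlled by (16). The term with $b=0$ is the quantity we are bounding. Hence (17) becomes
$$2\,\tilde{\mathbb E}\langle S_0(J),S_0(J')\rangle\le L\Big[\lambda sR^q\big\{\tilde{\mathbb E}|S_0(J)|^2+s\ell R^{q+1}\big\}+\frac\ell\lambda+1\Big],$$
with a deterministic $L\le C(\log n)^C$ that does not depend on $\lambda$.

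Choose $\lambda=(\Lambda LsR^{q+1/2})^{-1}$. Since $R\ge1$, equation (15) gives
$$\tilde{\mathbb E}|S_0(J\cup J')|^2\le\Big(1+\frac1\Lambda\Big)\Big\{\tilde{\mathbb E}|S_0(J)|^2+\tilde{\mathbb E}|S_0(J')|^2\Big\}+C(\log n)^C\,s\ell R^{p/2}.\tag{18}$$

**Step 5: conclusion.** Let $|J|\le d$. For every polynomial $\phi(x)$ of degree at most $2q$, Cauchy–Schwarz and Lemma E.4(a) give
$$\Big|\sum_{j\in J}\int\phi(x)\,x\,d\mu_j\Big|^2\lesssim d\sum_{j\in J}\int\phi^2\,d\bar\mu_j .$$
This is an inequality between quadratic forms in the coefficients of $\phi$. It may therefore be used under $\tilde{\mathbb E}$ with $\phi=u^{2q}$. By (9) and (10),
$$\tilde{\mathbb E}|S_0(J)|^2\lesssim d|J|\le|J|\,\ell R^{p/2}.$$

Iterate (18) from the root down to the first nodes of length at most $d$. The lengths at each depth sum to at most $m$, and $(1+1/\Lambda)^{3\Lambda}\le e^3$. This proves (12). ∎

### E.4 Proof of Theorem 1

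For bounded $n$, inequality (3) follows deterministically from (2) and (5) after enlarging $C_0$. So let $n$ be large.

**Step 1: truncation.** Replace $x_t$ by $x_t\mathbf 1\{|x_t|^2\le\rho d\}$, where $\rho=C\log n$. This preserves the sub-Gaussian bound and the mixing bound. For large $C$, a union bound over coordinates shows that no observation changes, except with probability $n^{-7}$.

By Cauchy–Schwarz, each $\mathbb Ex_t^{\otimes p}$ changes by at most $n^{-2}$ in Euclidean norm. Since $|\tilde{\mathbb E}v^{\otimes p}|\le1$, the effect on (3) is negligible.

**Step 2: thinning.** Choose an integer $g\le C(\log n)^{3/\gamma}$ with $\alpha_X(g)\le e^{-(\log n)^3}$. Every arithmetic progression in $(0,n]$ with step $g$ then satisfies (8). There are at most $n^2$ such progressions. Proposition E.5 therefore holds for all of them simultaneously, with probability at least $1-n^{-7}$.

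An interval $I$ is a disjoint union of at most $g$ such progressions, and every $\tilde{\mathbb E}\in\mathcal P(I)$ satisfies the constraints on each of them. Summing their bounds and using Cauchy–Schwarz, the left side of (3) is
$$\lesssim\sqrt{g\,|I|\,\ell R^{p/2}}.$$
Since $R\le3D/\ell$, this is at most $\sqrt{\Gamma_\ell|I|}$ when $C_0$ is large. ∎
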